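# Ergodicity and clustering thresholds for the coloring problem on random graphs at high $q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the proper $q$-colorings of an Erdős–Rényi graph of average connectivity $c$, for large fixed $q$ and a diverging number of vertices. We prove that they cease to be connected by single-vertex recolorings at $c=q[\ln q-\ln\ln q+\ln2+o(1)]$, and that clusters at extensive Hamming distance first appear at $c=q[\ln q-1+\ln2+o(1)]$. Both values lie below the clustering threshold of the one-step replica symmetry breaking solution. For $q\le c\le(2-\varepsilon)q\ln q$ and both notions of cluster, we also determine the complexity up to an error $o(\ln q)$. On this scale it grows continuously from zero.

## I. Introduction

A random graph of average connectivity $c$ can be properly colored with $q$ colors up to $c\approx2q\ln q$ [2]. The cavity method predicts that its colorings split into exponentially many clusters well before this point [3]. The location of the splitting is a basic question, since beyond it local dynamics on proper colorings cannot be ergodic.

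Krząkała, Pagnani and Weigt [1] analyzed the one-step replica symmetry breaking (1RSB) solution at high $q$. In that approximation all colorings lie in one cluster up to
$$c_d=q[\ln q+\ln\ln q+1-\ln2+o(1)].$$
At $c_d$ the complexity, which is the logarithm of the number of clusters per vertex, jumps to about $\frac12\ln q$. They also found that the 1RSB solution is unstable near $c_d$, and asked how the clustering transition and the complexity have to be corrected.

Most later work concerns *typical* colorings [4]. These shatter at $c=(1+o(1))q\ln q$ [5]. The reconstruction threshold is $q[\ln q+\ln\ln q+O(1)]$ [6], and typical colorings freeze at $q[\ln q+\ln\ln q+1+o(1)]$ [7]. See [8] for recent results on sampling. The question of [1] concerns *all* colorings, and here less is known. Improving on the degeneracy bound of [9], Anastos and Frieze [10] proved that all colorings are connected for $c\le(1-\varepsilon)q\ln q$. This gives the leading order, but it cannot test the value $c_d$. Atypical frozen solutions have been studied by the cavity method in [11,12].

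In this paper we locate the transition up to $o(q)$, for Erdős–Rényi graphs and large $q$. There turn out to be two transitions, depending on the allowed moves, and both precede $c_d$. We also compute the complexity to leading order. The first half of the proof shows that every cluster but one contains a jammed coloring. The second half constructs frozen clusters at the same entropic cost as these jammed colorings.

Sec. II defines the model and states the results. Secs. III and IV prove the upper bounds on the number of clusters, and Sec. V proves the lower bounds. Sec. VI lists what remains open. Three technical lemmas are proved in the appendices.

## II. The model and the results

### A. Colorings and clusters

Let $G$ be the random graph on $N$ vertices in which each pair is an edge independently with probability $c/N$. An event holds with high probability (whp) if its probability tends to one as $N\to\infty$ with $q$ and $c$ fixed.

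Join two proper $q$-colorings if they differ on at most $\ell$ vertices. The components of the resulting graph are the *$\ell$-clusters*, and $\mathcal N_\ell$ is their number. Thus $\mathcal N_1=1$ means that the Glauber dynamics is ergodic, while $\mathcal N_{\delta N}$ counts clusters at extensive distance.

### B. Threshold values and complexity

Put
$$c_{\rm erg}=q[\ln q-\ln\ln q+\ln2],\qquad c_{\rm cl}=q[\ln q-1+\ln2].$$

**Theorem 1.** *For every $\varepsilon>0$ there is $q_0$ with the following property. For $q\ge q_0$ and $0<c\le(2-\varepsilon)q\ln q$ there is $\delta>0$ such that whp:*

*(a) $\mathcal N_1=1$ if $c\le c_{\rm erg}-\varepsilon q$, and $\mathcal N_1\ge e^N$ if $c\ge c_{\rm erg}+\varepsilon q$;*

*(b) for all $\ell$ with $\ln q\ln N\le\ell\le\delta N$, we have $\mathcal N_\ell=1$ if $c\le c_{\rm cl}-\varepsilon q$, and $\mathcal N_\ell\ge e^N$ if $c\ge c_{\rm cl}+\varepsilon q$.*

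We call (a) the *single-vertex case* and (b) the *extensive case*. Define
$$\Sigma=\ln q-\frac c{2q}-K,\qquad K=\begin{cases}q\,e^{-c/q}&\text{in the single-vertex case,}\\ c\,e^{-c/q-1}&\text{in the extensive case.}\end{cases}\tag{1}$$

**Theorem 2.** *In the setting of Theorem 1, assume also that $c\ge q$. Then in both cases, whp,*
$$\Big|\frac1N\ln\mathcal N_\ell-\max(\Sigma,0)\Big|\le\varepsilon\ln q .$$

For example, at $c=q(\ln q+\alpha)$ the complexity of extensively separated clusters is $[\max(\frac12-e^{-1-\alpha},0)+o(1)]\ln q$. The 1RSB solution is still trivial there.

### C. The qualitative picture

The first two terms of (1) are the entropy of colorings, and $K$ is the cost of a trap. A vertex has on average $qe^{-c/q}$ colors that are absent from its neighborhood. Removing all of them blocks single-vertex moves, which gives the first value of $K$.

Collective moves survive. A vertex $v$ sees on average $ce^{-c/q}$ colors exactly once. Draw an arc from $v$ to each neighbor carrying such a color. Colors can be shifted around a directed cycle, so a trap must make this digraph nearly acyclic. The vertices are then ordered, with all arcs pointing downwards.

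If the color classes at height $z\in[0,1]$ have size $N/q+t(z)N/c$, this ordering costs $ce^{-c/q}\int_0^1ze^{-t(z)}dz$. Subject to $\int t=0$, the integral has minimum $1/e$, attained at $t=1+\ln z$. This gives the second value of $K$.

### D. Notation and tools

Write $L=\ln q$ and $D=c/q$. The *load* of a vertex set $A$ is $\|A\|=c|A|/N$. We always take $q$ large, and then $N$ large. The symbol $o(1)$ refers to $q\to\infty$ and is uniform in $c$, while $o_N(1)$ refers to $N\to\infty$. We use the following known facts.

* **(F1)** If $k\ge3$ and $c<2(k-1)\ln(k-1)$, then $G$ is whp $k$-colorable [2]. Moreover, its number of $k$-colorings divided by $k^N(1-1/k)^{|E(G)|}$ is bounded away from zero in probability [14,15].
* **(F2)** For $c\le2qL$, the first moment method gives the following whp. If $c\ge q$, every independent set has load at most $3L$. Every set of at most $NL^{-5}$ vertices spans average degree at most $qL^{-3}/2$. For fixed $\eta>0$ and small enough $\delta>0$, no nonempty set $S$ with $|S|\le\delta N$ spans $(1+\eta)|S|$ or more edges.
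* **(F3)** The colorings of a $k$-degenerate graph with at least $k+2$ colors are connected by single-vertex moves [9].
* **(F4)** Let $Y$ be a sum of indicators that are functions of independent variables, each variable entering at most $k$ indicators. If $y\ge\mathbb EY$, then $\mathbb P(Y\ge8y)\le e^{-y/k}$. This follows by applying Finner's inequality [16] to $e^{Y/k}$.
* **(F5)** If $\hat p$ is the empirical law of $n$ samples from a law $p$ on $k$ points, then $\mathbb Ee^{\theta n\,{\rm KL}(\hat p\|p)}\le(1-\theta)^{-(k-1)}$ for $0\le\theta<1$ [17].

We also need a lower-tail bound, proved in Appendix A by adapting Janson's argument [18]. Consider independent edge variables and a family of events, called *tests*. Test $i$ depends only on the variables in a set $E_i$ and has probability $\pi_i\le\bar\pi$. Let $X$ be the number of tests that occur, and let $\mu=\mathbb EX$. In a given configuration, call $i$ *spoiled* if some change inside $E_i$ that makes test $i$ occur increases $X$ by more than one.

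**Lemma 1.** *Suppose that more than $k$ tests are spoiled with probability at most $\zeta$. Then for all $\lambda>0$,*
$$\mathbb Ee^{-\lambda X}\le\exp\big[-(1-e^{-\lambda})(\mu-k\bar\pi)\big]+\zeta .$$

## III. All clusters but one contain a jammed coloring

In Secs. III and IV we assume $D\le L+\ln L$. We take $\ell=1$ or $\ell=L\ln N$ according to the case, and we set $\beta=L^{-1/10}$.

### A. Rotations

Let $\tau$ be a proper coloring of $G[A]$ with a palette $P\subseteq[q]$, and let $D_b=\|\tau^{-1}(b)\|$. A color of $P$ is *free* at a vertex $v$ if neither $v$ nor any neighbor of $v$ has it. For $u,v\in A$, write $v\to u$ if $u$ is the only neighbor of $v$ with color $\tau(u)$.

Take a directed cycle $v_0\to\dots\to v_{k-1}\to v_0$, with $2\le k\le L\ln N$, that has no chord in $G$. Giving each $v_i$ the color of $v_{i+1}$ produces a proper coloring with the same class sizes. We call this move a *rotation*. It is analogous to the flippable cycles of random XORSAT [19].

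In the single-vertex case we allow a rotation only if some vertex of the cycle, say $v_0$, has two free colors. It can then be carried out one vertex at a time. Park $v_0$ on a free color other than $\tau(v_2)$, and recolor $v_{k-1},\dots,v_1,v_0$ in this order.

Call $\tau$ *admissible* if
$$|P|\ge(1-L^{-1/2})q,\qquad L-11\ln L\le D_b\le3L\quad(b\in P),\qquad\frac1{|P|}\sum_{b\in P}D_b\le D+\frac1L .\tag{2}$$
This implies $D\ge L-12\ln L$ and $|A|\ge(1-2L^{-1/2})N$. An admissible coloring is *jammed* if some set of at most $\beta N$ vertices meets every allowed rotation.

### B. Rotations create free colors

**Lemma 2.** *Whp the following holds for all disjoint sets $A,U$ with $|U|\ge NL^{-5}$, and all proper colorings $\sigma:A\to P$.*

*(i) If $\sigma$ leaves no free color at any vertex of $U$, then $\sum_{b\in P}e^{-D_b}\le L^7$.*

*(ii) Let $\sigma$ be admissible. If no coloring reachable from $\sigma$ by rotations leaves a free color at a vertex of $U$, then one of these colorings is jammed.*

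*Proof.* There are at most $2^q(q+2)^N$ choices of $(A,U,P,\sigma)$. Fix one and condition on $G[A]$. It suffices to bound the probability of failure, over the edges between $U$ and $A$, by $e^{-NL^2/2}$.

For (i), the events "$b$ is free at $v$" are independent and have probabilities $e^{-D_b}+o_N(1)$. This gives the bound.

For (ii), assume that no reachable coloring is jammed. This property depends only on $G[A]$ and $\sigma$.

*Step 1: a tree of colorings.* Put $n=\lceil L^{1/8}\rceil$ and $s=L^{1/4}$. Using only $G[A]$, we build a binary tree of depth $n$. Each node carries a coloring and a set of locked vertices. The root carries $\sigma$ and the empty set.

At a node with coloring $\tau$, perform rotations one after another. Call a color $b$ *split* once the set $S_b$ of vertices that have left $\tau^{-1}(b)$ has load at least $2s$. Each rotation must avoid the locked vertices, the vertices already moved, and the classes of split colors. Stop as soon as at least $\beta q/4$ colors are split.

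Every $S_b$ has load at most $3s$. So before we stop, the set to be avoided has load at most $3nsq+3L\beta q/4<\beta c$. Since the current coloring is not jammed, a rotation is available.

The first child carries $\tau$ and the second carries the new coloring. In both children, all vertices of the sets $S_b$ are added to the locked set.

*Step 2: the leaves contain many different classes.* Among the classes of color $b$ at the leaves, choose a maximal family $\mathcal C_b$ whose pairwise symmetric differences have load at least $s$. Every leaf class of color $b$ differs from some member of $\mathcal C_b$ by load less than $s$.

Pass the list $\mathcal C_b$ down the tree. Where $b$ is split, the first child receives the members containing more than half of $S_b$, and the second those containing less than half. Elsewhere both children receive the whole list. A member close to a leaf class survives all the way to that leaf, so no list becomes empty.

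By the arithmetic–geometric mean inequality, every internal node has a child at which $\sum_b\log_2|\text{list of }b|$ is smaller by at least $\beta q/4$. Hence $\sum_b\log_2|\mathcal C_b|\ge n\beta q/4$. By convexity and (2),
$$\sum_b|\mathcal C_b|e^{-D_b}\ge|P|\,2^{n\beta/4}e^{-D-1}\ge L^{10}.$$
So for some $d\ge L/2$, the members with load in $[d,d+1]$ form a family $\mathcal C$ with $|\mathcal C|e^{-d}\ge L^8$.

Each vertex lies in at most $2^n$ members of $\mathcal C$. Distinct members satisfy $\|C'\setminus C\|\ge s/2$. For members of the same color, this holds because they have equal size. For different colors, it holds because each member differs from its class under $\sigma$ by load at most $6ns=o(L)$.

*Step 3: one of these classes is missed by a vertex of $U$.* For $v\in U$ and $C\in\mathcal C$, let the test $(v,C)$ be the event that $v$ has no neighbor in $C$. Then
$$\bar\pi\le e^{-d},\qquad\mu\ge\tfrac13|U||\mathcal C|e^{-d}\ge\tfrac13NL^3.$$

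Call $(v,C')$ fragile if $v$ has neighbors in $C'$ and they all lie in one other member $C$. This has probability at most
$$\sum_{C\ne C'}\|C\cap C'\|e^{-s/2}\le3L\,2^ne^{-s/2}\le e^{-s/3}.$$
Every spoiled test arises from a fragile one, and each fragile test spoils at most $2^n$ tests. Since $|\mathcal C|\ge\sqrt q$, (F4) shows that, except with probability $e^{-Nq^{1/3}}$, the fraction of spoiled tests is at most $8\cdot2^ne^{-s/3}=o(1)$. By Lemma 1 with $\lambda\to\infty$, no test occurs with probability at most $e^{-NL^3/4}+e^{-Nq^{1/3}}$. ∎

### C. The main cluster

The next argument steers a coloring towards a fixed target, one class at a time, as in [10].

**Proposition 3.** *Whp every $\ell$-cluster, with one exception, contains a coloring $\tau$ whose restriction to $\tau^{-1}(P)$ is jammed for some palette $P$.*

*Proof.* By (F1), $G$ has a partition into independent sets $I_1,\dots,I_\chi$ of nonincreasing size, with $\chi\le0.6q$. Say that a coloring has stage $j$ if $I_1,\dots,I_j$ are among its classes. All colorings of stage $\chi$ lie in one cluster, because spare colors allow us to rename classes. A coloring of stage $j<\chi$ with an unused color can be brought to stage $j+1$.

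In any other cluster, let $j<\chi$ be the largest stage attained. No coloring of stage $j$ in this cluster has an unused color. Fix such a coloring, and keep the classes $I_1,\dots,I_j$ and their colors from now on. Divide the other colors into a set $Q$ of size $\lceil qL^{-3}\rceil$ and a palette $P$. Among the colorings of the cluster that keep these $j$ classes, choose $\sigma$ so that $U=\sigma^{-1}(Q)$ is smallest.

If $|U|<NL^{-5}$, then (F2) and (F3) would let us empty a color of $Q$. So $|U|\ge NL^{-5}$. By minimality, no color of $P$ is free at a vertex of $U$. Lemma 2(i) and Jensen's inequality show that the mean load on $P$ is at least $L-8\ln L$.

On the other hand, $I_1,\dots,I_j$ cover at least $jN/(0.6q)$ vertices. The mean load on $P$ is therefore at most
$$D\Big(1-\frac{2j}{3q}\Big)(1+3L^{-3}).$$
Thus $D\ge L-9\ln L$ and $j=O(q\ln L/L)$.

By Lemma 2(i) again, at most $qL^{-4}$ colors of $P$ have load below $L-11\ln L$. Remove them from $P$. With (F2), the restriction of $\sigma$ to $A=\sigma^{-1}(P)$ now satisfies (2). Rotations inside $A$ stay in the cluster and do not change $U$. By minimality they never create a free color on $U$, so Lemma 2(ii) applies. ∎

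## IV. Counting jammed colorings

A *layering* of a vertex set is an ordered partition into at most $3/\beta$ layers, each of size at most $\beta N$. An arc is *upward* if it leads to a strictly higher layer. The following lemma is proved in Appendix A.

**Lemma 4.** *Whp the following holds for every digraph $H$ whose arcs are supported on edges of $G$. Either $H$ has a directed cycle of length at most $L\ln N$ with no chord in $G$, or all but $\beta N$ vertices of $H$ have a layering with no upward arc.*

**Proposition 5.** *Whp*
$$\mathcal N_\ell\le1+\exp\big\{N[L-D/2-(1-o(1))\min(K,L^2)+o(L)]\big\}.$$

To prove this, fix an assignment $\tau$ of colors to all vertices and a palette $P$ satisfying (2). Put $A=\tau^{-1}(P)$ and $t_b=D_b-D$. The assignment is proper with probability at most $e^{-DN/2+o_N(N)}$. Condition on this event. The edges between different classes remain independent.

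By Proposition 3 and Markov's inequality, it suffices to bound the probability that $\tau|_A$ is jammed, on the event of Lemma 4, by
$$\exp\{-N[(1-o(1))\min(K,L^2)-o(L)]\}.$$
There are only $e^{o(L)N}$ vertex sets and layerings, so we may fix those as well.

We use two kinds of tests, indexed by pairs $(v,b)\in A\times P$ with $b\neq\tau(v)$. The first kind is "$b$ is free at $v$". The second, for a fixed layering, is "$v$ has an upward arc to a vertex of color $b$". Both have $\bar\pi\le L^{13}/q$.

Making a test $(v,b)$ occur affects other tests only through edges $vu$ with $\tau(u)=b$. An added edge cannot make $(u,\tau(v))$ occur, because $v$ then lies below $u$. A deleted edge can do so only if $u$ had one or two neighbors of color $\tau(v)$. The expected number of vertex–color pairs with one or two such neighbors is at most $NL^{14}$. By (F4), Lemma 1 therefore applies to either kind of test with
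$$k\bar\pi=o(1)N,\qquad\zeta=e^{-NL^{13}}.$$
It remains to estimate $\mu$.

### A. The extensive case

If $\tau|_A$ is jammed, Lemma 4 gives a layering of at least $(1-3\beta)N$ vertices with no upward arc. For a layered vertex $u$, let $z_uN$ be the number of vertices in lower layers, and put $t_u=t_{\tau(u)}$. Let $A^*$ be the set of layered vertices with $z_u\ge\beta$ and $t_u\le L^{1/4}$. Each class has $O(N/q)$ vertices, so the expected number of upward arcs satisfies
$$\mu\ge(1-o(1))\,ce^{-D}\sum_{u\in A^*}z_ue^{-t_u}.\tag{3}$$

By (2), $t_b\ge-12\ln L$ and $\sum_bt_b\le q/L$. Hence $\sum_b\max(t_b,0)\le13q\ln L$, and the classes with $t_b>L^{1/4}$ contain at most $\beta N$ vertices. It follows that $|A^*|\ge(1-6\beta)N$. Summing over the other classes gives
$$\frac1N\sum_ut_u=\frac1q\sum_bt_b\Big(1+\frac{t_b}D\Big)\le\frac1L+\frac{L^{1/2}}D .$$
Restricting the sum to $A^*$ adds at most $72\beta\ln L$. So the mean of $t_u$ over $A^*$ is at most $o(1)$.

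Since layers have size at most $\beta N$, we also have
$$\sum_{u\in A^*}\ln z_u\ge N\int_0^1\ln\max(\beta,z-\beta)\,dz=-(1+o(1))N.$$
Jensen's inequality in (3) now gives $\mu\ge(1-o(1))Nce^{-D-1}=(1-o(1))NK$. Lemma 1 with $\lambda\to\infty$ gives the required bound.

### B. The single-vertex case

Let $P_-=\{b\in P:t_b\le2\}$ and $\psi=|P_-|/|P|$. By (2), $\psi\ge1/(13\ln L)$, and the mean of $t_b$ over $P_-$ is at most $2-2/\psi+o(1)$.

Suppose that $\tau|_A$ is jammed, and discard a set of at most $\beta N$ vertices meeting all allowed rotations. Among the remaining vertices with colors in $P_-$, let $\Phi$ consist of those with at least two free colors, and let $Y$ consist of the others.

If $|\Phi|\ge L^{-1/20}N$, apply Lemma 4 to the arcs inside $\Phi$. It gives a layering with no upward arc, although the expected number of upward arcs is at least
$$\big(\tfrac12-o(1)\big)|\Phi|^2\,\frac cN\,e^{-D-2}\ge Nqe^{-D}=NK .$$

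Otherwise $|Y|\ge(1-o(1))\psi N$, and at most $N$ pairs $(v,b)\in Y\times P_-$ are free. By Jensen's inequality, the expected number of free pairs is at least
$$(1-o(1))\,NK\,\psi^2e^{2/\psi-2}\ge(1-o(1))NK.$$

Apply Lemma 1, with $\lambda\to\infty$ in the first alternative and $\lambda=\ln L$ in the second. This completes the proof of Proposition 5. ∎

## V. Construction of frozen clusters

**Proposition 6.** *Fix $\varepsilon>0$ and let $q$ be large. If $c\ge q$ and $\Sigma\ge\varepsilon L$, then whp $\mathcal N_\ell\ge e^{N(\Sigma-\varepsilon L/2)}$. Here $\ell=1$ in the single-vertex case, and $\ell=\delta N$ for some $\delta>0$ in the extensive case.*

An approximate coloring would not suffice, because extra colors used to repair it could melt the trap. We therefore reweight the proper colorings so that the weight sits on traps, while the total weight stays close in $L^2$ to the number of colorings. The use of weights that cancel low-order correlations goes back to Achlioptas and Peres [13].

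The hypotheses imply $L-\ln L\le D\le(2-2\varepsilon)L$. Choose $\gamma>0$ small in terms of $\varepsilon$. The constants in $O(\gamma)$ are absolute. Then choose three integers independent of $q$:

* $m=1$ in the single-vertex case, and otherwise $m$ with $(m!)^{1/m}/m\le(1+\gamma)/e$;
* $T$ large enough for Lemma 7 below;
* $B\ge T/\gamma$.

### A. Layers and control arcs

Divide the colors into palettes $Q_1,\dots,Q_m$ of sizes $q_i=q/m+O(1)$. Divide the vertices into layers $V_1,\dots,V_m$ with
$$\|V_i\|/q_i=D_i:=D+\ln i-\tfrac1m\ln m!+o(1).$$
We only use colorings with $\sigma(V_i)\subseteq Q_i$. Cut each layer into $B$ almost equal *cells* $V_{ij}$, and call $\bigcup_iV_{ij}$ *block* $j$. The *targets* of block $j<B$ are the $m$ cells $V_{i,j+1}$. The targets of block $B$ are the $m$ layers.

We work with the Poisson multigraph with rate $c/(N-c)$ for each pair and half this rate for each loop. It is simple with probability bounded away from zero, and conditioned on being simple it has the law of $G$.

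We generate it as follows. Each vertex sends ${\rm Po}(Tq_i+q^{0.7})$ arcs to its target in layer $i$, with independent uniform heads. Independent *plain* edges supply the remaining rate. This is possible because the arcs use only rate $O(q/N)$ per pair.

Repeatedly delete any vertex that has, for some $i$, fewer than $Tq_i$ arcs to undeleted vertices of layer $i$. The surviving vertices are *active*, and $\Lambda^\circ$ denotes the active part of a set $\Lambda$. Whp
$$\text{at most }Ne^{-q^{0.2}}\text{ vertices are inactive.}\tag{4}$$
Indeed, otherwise there is a set of this size whose members all have too few arcs to its complement. For a fixed set this happens independently for each member, with probability at most $e^{-q^{0.3}}$, and a union bound applies.

The first $Tq_i$ arcs from an active vertex to active vertices of layer $i$ are its *control arcs*. Let $\mathcal F$ record everything except the heads of the control arcs. Redirecting a control arc within the active part of its target does not alter the deletion process. So, given $\mathcal F$, these heads are independent and uniform on the active parts of the targets.

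### B. Certificates of freezing

Fix a proper coloring $\sigma$. Consider pairs $(v,b)$ with $v$ active and $b\ne\sigma(v)$. The edges of such a pair are those joining $v$ to active vertices of color $b$. An edge $vu$ of $(v,b)$ also belongs to the *reverse pair* $(u,\sigma(v))$.

The *requirement* of $(v,b)$ is 1 in the single-vertex case. In the extensive case it is 1 if $b$ belongs to a lower layer than $v$, and 2 otherwise.

Each pair will *designate* some of its edges. We process the blocks in increasing order. For $v$ in block $j$, an edge of $(v,b)$ is *usable* in two situations:

* it is plain, and its reverse pair has at least three plain edges;
* it is a control arc coming from block $j-1$ that its tail has not designated.

Suppose first that $(v,b)$ has at most two plain edges. It designates usable edges up to its requirement, and its *demand* is the number still missing. Suppose next that it has at least three plain edges. If it has three usable edges, it designates three and has demand 0. Otherwise it designates none of them and has demand 2.

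A demand $r$ is *met* if at least $r$ control arcs leaving $v$ have heads of color $b$. The first $r$ of these are then designated. We call $\sigma$ a *trap* if all demands are met. By construction, an edge is designated from both ends only if both of its pairs designate three edges.

**Claim.** *Whp, every coloring in the $\ell$-cluster of a trap $\sigma$ agrees with $\sigma$ on all active vertices.*

In the single-vertex case this is clear, since every active vertex has an active neighbor of every other color.

In the extensive case, let $\tau$ be proper, and suppose that the set $S$ of active vertices with $\tau(v)\ne\sigma(v)$ is nonempty. For $v\in S$, the edges designated by $(v,\tau(v))$ lead into $S$. Let $S_2\subseteq S$ consist of the vertices with at least two such edges. Every other vertex of $S$ has exactly one, and it leads to a lower layer. Following these edges reaches $S_2$ in fewer than $m$ steps.

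The closure $S'$ of $S_2$ under the designated edges is therefore nonempty and has at most $(1+3m)|S_2|$ vertices. The number of edges it spans is at least
$$|S'\setminus S_2|+\tfrac32|S_2|\ge\Big(1+\frac1{6m+2}\Big)|S'| .$$
By (F2), $|S|>\delta N$. So no step of size at most $\delta N$ can be the first to change an active vertex. This proves the claim.

### C. The weights

Consider the $Tk$ control arcs from one vertex $v$ into layer $i$, where $k=q_i$. The colors of their heads form a sequence in $Q_i^{Tk}$. All densities below are relative to the uniform law on such sequences.

A *request* consists of demands $r_b\in\{0,1,2\}$ for $b\in Q_i$. If $v\in V_i$, it also includes the forbidden color $a=\sigma(v)$, with $r_a=0$. Let $h_0$ be the density of the uniform law on sequences avoiding the forbidden color, if there is one.

For a law $p$ on $Q_i^2$, put $\rho=kp$ and define
$$H_b=\sum_{b'}\big[\rho_{bb'}\ln(k\rho_{bb'})-\rho_{bb'}+1/k\big].$$
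Define $H'_b$ in the same way from the columns. With $u$ the uniform law on $Q_i^2$, we have $\sum_bH_b=\sum_bH'_b=k\,{\rm KL}(p\|u)$. The Euclidean norm is written $|\cdot|$. The next lemma is proved in Appendix B.

**Lemma 7.** *For large $T$ there are constants $0<\kappa^{(r)}\le(1+\gamma)\mathbb P({\rm Po}(T)<r)$, $r=1,2$, such that the following holds for large $q$. Put $\kappa^{(0)}=0$. Give each color the price $\kappa_b=\kappa^{(r_b)}$, except that the forbidden color has price $3T$. If more than $q^\gamma$ demands are positive, give every color the price $q^5$ instead. Then each request has a probability density $h$, equal to $h_0$ if there are no demands, such that:*

*(i) $h$ is supported on sequences that avoid the forbidden color and meet all demands;*

*(ii) any five coordinates have the same law under $h$ and $h_0$;*

*(iii) $\int h^2/h_0\le2\exp(\sum_b\kappa_b)$.*

*Now take two requests, and let $Tk$ pairs of colors be drawn independently from a law $p$ whose marginals are uniform up to $o_N(1)$. Put $J=\ln(\mathbb E[hh']/\mathbb E[h_0h_0'])$. Then*
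$$|p-u|^2\le\frac{1+O(\gamma)}{kL}\,{\rm KL}(p\|u),\tag{5}$$
$$J\le\frac{1+O(\gamma)}{2L}\sum_b(\kappa_bH_b+\kappa'_bH'_b)+o_N(1),\tag{6}$$
$$|J|\le q^{20}|p-u|^6\qquad\text{if }|p-u|\le q^{-4}.\tag{7}$$

Call block $j$ *cheap* if, for every color $b$,
$$\sum_{v\text{ active in block }j}\kappa_b(v)\le(K+5\gamma L)\frac N{Bq}.\tag{8}$$
This is decided by $\sigma$, $\mathcal F$ and the control arcs of earlier blocks. If a block is not cheap, we cancel its demands, after which (8) holds for the balanced colorings used below.

Define $w_\sigma=\prod h/h_0$, where the product runs over the active vertices and their targets. If $\sigma$ is proper, all blocks are cheap and $w_\sigma>0$, then $\sigma$ is a trap.

### D. The second moment

From now on we condition on the numbers $M_i$ of edges inside the layers, and take them to be typical. They are recorded in $\mathcal F$, and $M_i=(1+o(1))|V_i|q_iD/2$. Put
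$$\bar Z=\prod_iq_i^{|V_i|}(1-1/q_i)^{M_i}.$$
In estimates relative to $\bar Z$ or to powers of $N$, the constants may depend on $q$ and $c$.

Let $\Omega_0$ be the set of proper colorings whose color frequencies in each cell are uniform up to $N^{-1/3}$. Then $\mathbb E|\Omega_0|=\Theta(\bar Z)$ by the central limit theorem. The colorings excluded by the frequency condition have expected number $o_N(\bar Z)$.

For a subset $I$ of a layer, let $p_I$ be the empirical law of $(\sigma(v),\tau(v))$ over $v\in I$, and write ${\rm KL}(I)={\rm KL}(p_I\|u)$. With $\phi(a)=e_a-\mathbf 1/k$, define
$$\mathcal S=\sum_{i,j}|V_{ij}|\,{\rm KL}(V_{ij}),\qquad R_I=\sum_{v\in I}\phi(\sigma(v))\otimes\phi(\tau(v)).$$
Thus $R_I/|I|$ is the matrix $p_I$ with its rows and columns centered.

A random edge inside $V_i$ is proper for both $\sigma$ and $\tau$ with probability at most $(1-1/q_i)^2+|p_{V_i}-u|^2$. By (5), the convexity of relative entropy and (F5),
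$$\mathbb E\sum_{\sigma,\tau\in\Omega_0}e^{\theta\mathcal S}=O(\bar Z^2)\qquad\text{for }\theta\le1-\frac D{2L}-O(\gamma).\tag{9}$$

*Overlaps on the active sets.* These sets depend on the graph, so they need a separate argument. Put $\Gamma_{vv'}(\sigma)=\phi(\sigma(v))\cdot\phi(\sigma(v'))$. For every graph and every integer $n\ge1$,
$$\sum_{\sigma,\tau\in\Omega_0}|R_I|^{2n}=\sum_{v_1,v_1',\dots,v_n,v_n'\in I}\Big(\sum_{\sigma\in\Omega_0}\prod_{l=1}^n\Gamma_{v_lv'_l}(\sigma)\Big)^2 .$$
The right side increases with $I$. Also $|R_{V_i}|^2/N\le\gamma\mathcal S$ by (5). So (9) gives, for every target $\Lambda$,
$$\mathbb E\sum_{\sigma,\tau\in\Omega_0}e^{|R_{\Lambda^\circ}|^2/N}=O(\bar Z^2).\tag{10}$$

By the Cauchy–Schwarz inequality and (10),
$$\mathbb E\sum_{\sigma\in\Omega_0}\Big|\sum_{v\in\Lambda^\circ}\phi(\sigma(v))\Big|^2\le N\Big(\mathbb E\sum_{\sigma,\tau\in\Omega_0}|R_{\Lambda^\circ}|^2\Big)^{1/2}=O(N^{3/2}\bar Z).$$
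Let $\Omega\subseteq\Omega_0$ consist of the colorings whose frequencies on every $\Lambda^\circ$ are uniform up to $N^{-1/5}$. Set $\Omega=\emptyset$ if (4) fails. The last estimate, together with (9) at $\theta=0$, gives $\mathbb E|\Omega_0\setminus\Omega|=o_N(\bar Z)$.

Put $Z=|\Omega|$ and $W=\sum_{\sigma\in\Omega}w_\sigma$.

**Lemma 8.** $\mathbb E(W-Z)^2=o_N(\bar Z^2)$.

*Proof.* Fix $\sigma,\tau$ and $\mathcal F$. The indicator that the control arcs are properly colored by $\sigma$ is proportional to $\prod h_0$. Integrate out their heads block by block, from $B$ down to 1. At each step the weights $w_\sigma w_\tau$ contribute a factor $\exp\sum J$, with one term for each active vertex of the block and each of its targets $\Lambda$, evaluated at $p=p_{\Lambda^\circ}$. We bound these sums uniformly over the earlier blocks.

Let $\Lambda\subseteq V_i$ be a target of block $j$. By (4), ${\rm KL}(\Lambda^\circ)$ and ${\rm KL}(\Lambda)$ differ by at most $e^{-q^{0.1}}$. There are two possibilities.

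* If ${\rm KL}(\Lambda)\ge q^{-100}$, then (6) and (8) bound the contribution of $\Lambda$ by $(K/L+O(\gamma))|V_{ij}|\,{\rm KL}(\Lambda)$.
* Otherwise $|p_{\Lambda^\circ}-u|\le q^{-49}$ by Pinsker's inequality. The marginals are uniform up to $N^{-1/5}$, so (7) bounds the contribution by $|R_{\Lambda^\circ}|^2/(qN)+O(N^{-1/5})$.

Each cell is the target of at most one block. By convexity, the terms $|V_{iB}|\,{\rm KL}(V_i)$ of the last block sum to at most $2\mathcal S/B$. The weights therefore multiply the contribution of $(\sigma,\tau)$ by at most $e^\Xi$, where
$$\Xi=\Big(\frac KL+O(\gamma)\Big)\mathcal S+\frac1{qN}\sum_\Lambda|R_{\Lambda^\circ}|^2+o_N(1).$$
Since $K/L+D/(2L)\le1-\varepsilon$, Hölder's inequality with (9) and (10) gives $\mathbb E\sum_{\sigma,\tau\in\Omega}e^{(1+\gamma)\Xi}=O(\bar Z^2)$.

By (10) and Hölder's inequality, the pairs with some $|R_{\Lambda^\circ}|>N^{4/5}$ contribute $o_N(\bar Z^2)$ to both $\mathbb EW^2$ and $\mathbb EZ^2$. For every other pair, all $|p_{\Lambda^\circ}-u|$ are $O(N^{-1/5})$. By (7), inserting one or both weights then changes its contribution by a factor $1+O(N^{-1/5})$. Hence
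$$\mathbb EW^2\le\mathbb EZ^2+o_N(\bar Z^2),\qquad\mathbb EWZ\ge\mathbb EZ^2-o_N(\bar Z^2),$$
and the lemma follows. ∎

### E. The weight sits on traps

Let $\mathbb Q$ be the law of the multigraph and $\sigma$ obtained by tilting with $w_\sigma\mathbf 1(\sigma\in\Omega)$. By Lemma 7(ii) and the expansion that proves (7), the weight $w_\sigma$ has mean $1+o_N(1)$ given $\mathcal F$ and $\sigma\in\Omega$. So the law of $(\sigma,\mathcal F)$ under $\mathbb Q$ is asymptotically that of an ordinary planted coloring.

Given $\sigma$, $\mathcal F$ and the earlier blocks, the color sequences at the vertices of a block are then independent, up to $o_N(1)$ in total variation. Each has density $(1+o_N(1))h$. Given their colors, the heads are uniform in the corresponding classes.

We show by induction on $j$ that, whp under $\mathbb Q$, block $j$ is cheap. We show at the same time that, for any colors $a,b$, at most a fraction $L^3/q$ of its pairs $(v,b)$ with $\sigma(v)=a$ have positive demand.

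By Lemma 7(ii), the number of control arcs between two classes is asymptotically the same as without weights. By the induction hypothesis, only a fraction $O(L^3/q)$ of those from block $j-1$ is designated. A plain edge between active vertices is unusable with probability $O(L^3/q)$. Of the total mean $D_i$ of a pair $(v,b)$ with $b\in Q_i$, the arcs leaving $v$ take $T+o(1)$, and those coming from block $B$ take $T/B+o(1)$.

The number of usable edges of this pair is therefore asymptotically Poisson with mean
$$D_i-T-T/B+o(1).$$
For any bounded number of pairs, these counts and the counts of unusable plain edges are asymptotically independent. By Chebyshev's inequality, the frequencies of demands concentrate around their probabilities.

A pair has both an unusable plain edge and at most two usable edges with probability $L^{O(1)}q^{-2}$. Outside this event, its demand is the positive part of its requirement $r$ minus the number of usable edges. The demand is thus positive with probability $O(L^2/q)$. Its mean price is at most
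$$(1+\gamma)\,\mathbb P\big({\rm Po}(D_i-T/B+o(1))<r\big)+L^{O(1)}q^{-2}.\tag{11}$$
A vertex has more than $q^\gamma$ positive demands with probability at most $e^{-q^\gamma}$, so the prices $q^5$ are negligible. Forbidden colors add $O(1/q)$ to the mean price of $b$.

In the single-vertex case, (11) is at most $[(1+4\gamma)K+o(1)]/q$. In the extensive case, pairs with $r=1$ contribute $O(1/q)$. A fraction $i/m+o(1)$ of the vertices has $r=2$. Up to $o(1/q)$, they contribute at most
$$(1+3\gamma)\,\frac im\,De^{-D}\,\frac{(m!)^{1/m}}i\le(1+4.5\gamma)\frac Kq .$$
Since $K\le L$, this proves (8) and completes the induction.

Finally, Lemma 7(iii) and (8) give $\mathbb E_{\mathbb Q}w_\sigma\le\exp\{N[K+5\gamma L+O(1)]\}$. By Markov's inequality, $w_\sigma\le e^{N(K+6\gamma L)}$ whp under $\mathbb Q$.

### F. Proof of the theorems

*Proof of Proposition 6.* Let $W'$ be the contribution to $W$ of the traps with $w_\sigma\le e^{N(K+6\gamma L)}$. By Sec. V E, $\mathbb E(W-W')=o_N(\bar Z)$. By Lemma 8, $(W'-Z)/\bar Z\to0$ in probability, and this remains true after conditioning on the graph being simple.

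Fact (F1), applied to each layer, shows that $Z/\bar Z$ is bounded away from zero in probability. Moreover $\ln\bar Z=N[L-D/2-o(L)]$. So whp there are at least $e^{N(\Sigma-7\gamma L)}$ traps. By the Claim and (4), one cluster contains at most $e^N$ of them. Since $\gamma$ is small in terms of $\varepsilon$, the proposition follows. ∎

*Proof of Theorems 1 and 2.* By (F1), $\mathcal N_\ell\ge1$ whp, and $\mathcal N_\ell$ is nonincreasing in $\ell$. The lower bound in Theorem 2 is trivial if $\Sigma<\varepsilon L$, and otherwise it follows from Proposition 6. For $D\le L+\ln L$, the upper bound is Proposition 5. For larger $D$ we have $K=O(1)$, and it suffices to bound $\mathcal N_\ell$ by the number of colorings, whose mean is at most $e^{N(L-D/2)+o_N(N)}$.

For Theorem 1, fix $\alpha$. At $c=c_{\rm erg}+\alpha q$ in the single-vertex case, and at $c=c_{\rm cl}+\alpha q$ in the extensive case, Eq. (1) gives
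$$\Sigma=\tfrac12\big(1-e^{-\alpha}+o(1)\big)L .$$
If $D<L-12\ln L$, no coloring is admissible, and Proposition 3 gives $\mathcal N_\ell=1$. Between this value and $\alpha=-\varepsilon$, the exponent in Proposition 5 is negative, so again $\mathcal N_\ell=1$.

Finally, $\Sigma$ is concave in $D$ for $D>2$. It is therefore at least a positive multiple of $L$, depending only on $\varepsilon$, between $\alpha=\varepsilon$ and $D=(2-\varepsilon)L$. Proposition 6 gives $\mathcal N_\ell\ge e^N$ in this range. ∎

## VI. Conclusion

At high $q$, the colorings of an Erdős–Rényi graph stop forming one cluster earlier than the 1RSB solution predicts. The table compares the thresholds.

| Transition | $c/q$, up to $o(1)$ | Source |
|---|---|---|
| Loss of single-vertex ergodicity | $\ln q-\ln\ln q+\ln2$ | Theorem 1(a) |
| First clusters at extensive distance | $\ln q-1+\ln2$ | Theorem 1(b) |
| Onset of the 1RSB solution | $\ln q+\ln\ln q+1-\ln2$ | [1] |
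| Freezing of typical colorings | $\ln q+\ln\ln q+1$ | [7] |

Our theorems count all clusters regardless of size, so they do not conflict with the results on typical colorings.

Several questions remain open. The error in Theorem 2 is too large to decide where the 1RSB complexity becomes exact, and in particular whether this happens at the stability threshold $q[\ln q+\ln\ln q+\frac12+o(1)]$ of [1]. For moves of bounded size $\ell\ge2$, we have shown only that the transition lies between $c_{\rm erg}$ and $c_{\rm cl}$, up to $o(q)$. Random regular graphs and small $q$ are not covered.

## Appendix A: Proofs of Lemmas 1 and 4

*Proof of Lemma 1.* We may assume $\mu\ge k\bar\pi$. Put $f(\lambda)=\mathbb Ee^{-\lambda X}$. Let $X^i$ be the value of $X$ after the variables in $E_i$ are resampled conditionally on test $i$ occurring. If $i$ is not spoiled, then $X^i\le X+1$. Therefore
$$-f'(\lambda)=\sum_i\pi_i\,\mathbb Ee^{-\lambda X^i}\ge e^{-\lambda}\,\mathbb E\Big[e^{-\lambda X}\sum_{i\text{ not spoiled}}\pi_i\Big]\ge e^{-\lambda}(\mu-k\bar\pi)(f(\lambda)-\zeta).$$
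Integrating from $f(0)=1$ gives the lemma. ∎

*Proof of Lemma 4.* Put $g=L\ln N$, and suppose that every directed cycle of $H$ of length at most $g$ has a chord in $G$.

We first remove the short cycles. As long as one remains, take a shortest one by a fixed rule, and delete the two ends of one of its chords. This chord does not support an arc of $H$, since otherwise there would be a shorter cycle.

If the procedure runs for $n=\lceil N/\sqrt{\ln N}\rceil$ steps, it finds $n$ distinct edges outside $H$. Each comes from a list of at most $g^2$ pairs determined by $H$ and the earlier choices. The expected number of such outcomes, over all $H$, is at most
$$2^N(1+3c/N)^{N^2/2}(g^2c/N)^n=o_N(1).$$
So whp, for every such $H$, deleting $o_N(N)$ vertices removes all directed cycles of length at most $g$.

Next we grow balls, as in [20]. Consider a part $Y$ of the remaining digraph with $|Y|>\beta N/2$, and pick a vertex in it. Its in-ball and out-ball of radius $\lfloor g/2\rfloor$ in $Y$ meet only at the center. So one of them has at most $2|Y|/3$ vertices.

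Since $(1+\beta^2)^{\lfloor g/2\rfloor}>N$, some smaller ball $S$ of that kind has at most $\beta^2|S|$ vertices in its next shell. Delete this shell. Place $S$ below the rest of $Y$ if it is an out-ball, and above the rest if it is an in-ball. This creates no upward arc.

Repeat until all parts have at most $\beta N/2$ vertices. A vertex belongs to the chosen ball $O(\ln(1/\beta))$ times, so at most $\beta N/2$ vertices are deleted. Merging consecutive parts gives the layering. ∎

## Appendix B: Proof of Lemma 7

### 1. Entropy inequalities

Put $\xi_{bb'}=\rho_{bb'}-1/k$. For a row $b$ and any set $S$ of at most $2q^\gamma$ colors, we claim that
$$\max\Big\{\sum_{b'}\xi_{bb'}^2,\ \Big(\sum_{b'\in S}|\xi_{bb'}|\Big)^2\Big\}\le(1+O(\gamma))\frac{H_b}L,\qquad\sum_{b'\in S}|\xi_{bb'}|\le\frac{3H_b}L+q^{-1/3}.\tag{12}$$

An entry with $\xi\ge q^{-2\gamma}$ contributes at least $(1-3\gamma)L\xi$ to $H_b$, and such entries sum to at most $1+o_N(1)$. Every other entry contributes at least $\xi^2/(2\max(\rho,1/k))\ge q^{2\gamma}\xi^2/3$. With the Cauchy–Schwarz inequality, this gives the first bound.

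For the second, entries with $\xi\ge q^{-1/2}$ contribute at least $L\xi/3$. The other entries in $S$ have total absolute value at most $q^{-1/3}$.

The same bounds hold for columns. Summing the first bound over the rows gives (5).

### 2. Construction of the densities

Let $Y\sim{\rm Po}(\lambda)$, where $\lambda_0/2\le\lambda\le1.2\lambda_0$ and $\lambda_0$ is large. For $r\in\{1,2\}$, let $I=[r,4\lambda_0]$. We seek a density $g=\mathbf 1_I(1+f)$, with $f$ a polynomial of degree at most five, that preserves the moments of $Y$ of orders $0,\dots,5$.

In the orthonormal Charlier basis, this is a linear system for $f$. Its matrix differs from the identity by $\lambda^{O(1)}e^{-\lambda}$, and its right side is of the same size. So a solution exists, with $|f|\le\lambda^{O(1)}e^{-\lambda}$ on $I$. The solution depends smoothly on finitely many probabilities and moments. It therefore also exists for binomial laws close to ${\rm Po}(\lambda)$.

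For $\lambda=\lambda_0=T$, call the solution $g^{(r)}$ and set
$$\kappa^{(r)}=\mathbb E(g^{(r)}-1)^2=\mathbb P(Y\notin I)+\mathbb E[\mathbf 1_If^2]\le(1+\gamma)\,\mathbb P(Y<r).$$

Suppose that at most $q^\gamma$ demands are positive. Under $h_0$, the counts $Y_b$ of the demanded colors can be sampled in turn, each being binomial given the earlier ones. Tilt each of these binomial laws by its density $g$, with $\lambda_0=T$. Then choose the positions of these colors, and all other entries, uniformly. This defines $h$, and (i) is clear.

Integrating out the counts in reverse order shows that all their joint moments of degree at most five are preserved. By exchangeability this gives (ii).

Let $\mathcal D$ consist of the demanded colors and the forbidden one. Put $g_b=g^{(r_b)}$ for demanded colors, and $g_a(y)=e^T\mathbf 1(y=0)$ for the forbidden color. Each binomial law above is within $O(q^{\gamma-1})$ of ${\rm Po}(T)$, in the relevant probabilities and moments. Hence
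$$h\le(1+q^{-1/2})\prod_{b\in\mathcal D}g_b(Y_b).\tag{13}$$
The joint law of multinomial counts in categories of total probability $\pi$ is pointwise at most $(1-\pi)^{-1}$ times the law of independent Poisson counts with the same means. Together with (13), this gives (iii).

If more than $q^\gamma$ demands are positive, divide the coordinates into ten almost equal groups, and let each group serve a tenth of the colors. Use the same construction independently in each group, with $\lambda_0=T/10$. Each count is at most $4\lambda_0$, so the conditional means stay in $[\lambda_0/2,1.2\lambda_0]$. Properties (i) and (ii) follow as before, and (iii) follows from $h\le k^{Tk}$.

### 3. Correlations

Let $(b_l)$ and $(b'_l)$ be independent sequences with densities $h$ and $h'$. Then
$$\mathbb E[hh']=\mathbb E\prod_{l=1}^{Tk}(1+k\xi_{b_lb'_l}).\tag{14}$$
Expand the product. By (ii), the terms of degree at most five are the same as for $h_0,h_0'$. A direct computation also gives $\mathbb E[h_0h_0']\ge1-O(1/q)$.

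Put $\Theta=Tk^2\max|\xi_{bb'}|$. It follows that $|J|=O(\Theta^6)$ for small $\Theta$, which proves (7). Since $J\le\Theta+1$ always, we also have $J\le O(\Theta^2)$. By (12), this proves (6) when either request has prices $q^5$.

Otherwise, put $\Delta=\sum_{b\in\mathcal D,\,b'\in\mathcal D'}|\xi_{bb'}|$. By (12),
$$\Delta^2\le3q^\gamma\sum_{b\in\mathcal D}H_b/L .\tag{15}$$
The prices on $\mathcal D$ are bounded below independently of $q$. So an error of size $o(q^{-\gamma}\Delta^2)$ can be absorbed in (6).

*Case $\Delta\le q^{-1/10}$.* Merge the colors outside $\mathcal D$ into one symbol, and do the same for $\mathcal D'$. Formula (14) holds for the merged alphabets, with $1+k\xi$ replaced by the density of the merged law. The merged law is within $4\Delta/k+o_N(1)$ of the merged uniform law in $\ell^1$.

All counts $Y_b$ with $b\in\mathcal D$ are at most $4T$. By exchangeability, any $n$ merged coordinates therefore have density at most $5^n$. The terms of degree $n$ in the expansion sum in absolute value to at most $(100T\Delta+o_N(1))^n/n!$, and the same bound holds for $h_0,h_0'$. Hence $J=O(\Delta^6)+o_N(1)$, which is absorbed.

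*Case $\Delta>q^{-1/10}$.* Errors of size $O(q^{-1/3})$ are now absorbed. Apply (13), and replace the counts of color pairs meeting $\mathcal D$ or $\mathcal D'$ by independent Poisson counts. Given the counts in $\mathcal D\times\mathcal D'$, all the factors $g_b$ and $g'_{b'}$ are independent. Write $\bar g_b$ and $\bar g'_{b'}$ for their conditional means. By the Cauchy–Schwarz inequality,
$$\ln\mathbb E[hh']\le\frac12\sum_{b\in\mathcal D}\ln\mathbb E\bar g_b^{\,2}+\frac12\sum_{b'\in\mathcal D'}\ln\mathbb E\bar g_{b'}'^{\,2}+O(q^{-1/3}).$$

In row $b$, the conditioning reveals a fraction
$$s_b\le\sum_{b'\in\mathcal D'}|\xi_{bb'}|+q^{-0.9}$$
of the Poisson mean. This multiplies the squared Charlier coefficient of degree $n$ by $s_b^n$. For a demanded color, the coefficients of degrees $1,\dots,5$ vanish, so $\mathbb E\bar g_b^{\,2}\le1+\kappa_bs_b^2$. For the forbidden color, $\mathbb E\bar g_a^{\,2}=e^{Ts_a}$. Both statements hold up to $o_N(1)$.

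Apply the first bound of (12) to the demanded colors and the second to the forbidden color. Doing the same for the columns gives (6). ∎
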